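\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\x}{\mathbf x}
\newcommand{\g}{\mathbf g}
\newcommand{\p}{\mathbf p}
\newcommand{\Q}{\mathbf Q}
\newcommand{\rr}{\mathbf r}
\newcommand{\uu}{\mathbf u}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SPOND: Soft-max Pessimistic-Optimistic oNline Dispatching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of online dispatching with $N$ job types, $M$ servers, and $D$ stochastic long-term constraints with Slater constant $\delta$. Our algorithm, SPOND, needs neither $\delta$ nor the horizon $T$. With one job per slot, it has regret $O(\sqrt{NMT}+\sqrt{T\log(4D)}/\delta)$, and its constraint violation is zero after $O(\log(4D)/\delta^2)$ slots. We prove a lower bound that matches in every parameter. For many constraints and small $\delta$, we also find the leading constant: with an allowed violation of $v$, the minimax regret is $(\sqrt{2T\log D}-v)^+/\delta$ up to $o(\sqrt{T\log D}/\delta)$.
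\end{abstract}

\section{Introduction}

An online dispatcher must assign each arriving job to a server before it knows how good the match will be. Hospitals, call centers and crowdsourcing platforms all face this problem. They must also respect long-run limits on workload, spending and fairness, and the number of such limits grows with the size of the system.

We study the model of Liu, Li, Shi and Ying \cite{POND}. There are $N$ job types and $M$ servers. In slot $t$, a random number $\Lambda_i(t)$ of type-$i$ jobs arrive, with mean $\lambda_i$. The dispatcher sends $x_{i,j}(t)$ of them to server $j$, where each earns a random reward with mean $r_{i,j}$. The goal is to maximize
\begin{equation}
\sum_{t=1}^T\E\Big[\sum_{i,j}r_{i,j}x_{i,j}(t)\Big]
\end{equation}
subject to $D$ cumulative constraints
\begin{equation}\label{eq:cons}
\sum_{t=1}^T\E\Big[\sum_{i,j}w^{(k)}_{i,j}(t)x_{i,j}(t)-\rho^{(k)}(t)\Big]\le 0,\qquad k=1,\dots,D.
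\end{equation}
All distributions are unknown. In \cite{POND}, each server has $K$ constraints of its own, so $D=MK$. We also allow constraints that involve several servers.

Scale the constraints so that their per-slot values lie in $[-1,1]$, and let $\delta$ be the Slater constant. The main theorem of \cite{POND} states that the POND algorithm, given $T$ and $\delta$, has
\begin{equation}\label{eq:pond}
\text{regret } O\Big(\Big(\frac{D^{3/4}}{\delta}+\sqrt M\Big)\sqrt T\sum_i\lambda_i\Big)
\quad\text{and violation } O\Big(\frac{D^{7/2}}{\delta}\log\frac{2D}{\delta}\Big).
\end{equation}
Its optimality in $T$ comes from the lower bound for unconstrained bandits, which does not tell us what the constraints cost. In a sequel \cite{LLSY21}, the same authors ask whether the dependence on $D$ and $\delta$ is sharp. We settle this question for the dispatching model. Throughout, $L=\log(4D)$. Our contributions are the following.

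\begin{itemize}
\item {\bf Algorithm.} SPOND keeps the architecture of POND and changes three components.
\begin{enumerate}
\item \textbf{Soft-max prices.} Constraints are priced by a soft-max of the virtual queues. This replaces $D^{3/4}$ by $\sqrt L$.
\item \textbf{Shadow queues.} A simulated dispatcher that ignores rewards measures the available slack. This removes the need to know $\delta$, at the cost of a constant factor.
\item \textbf{Anytime learning.} Rewards are estimated by a horizon-free MOSS index.
\end{enumerate}

\item {\bf Upper bound.} Let $\bar\lambda$ be any known upper bound on $\sum_i\lambda_i$. At every time $T$, the regret of SPOND is $O(\bar\lambda\sqrt{LT}/\delta)$ plus a learning term that does not depend on the constraints. Its violation is zero for all $T\ge CL/\delta^2$, where $C$ is an absolute constant. With probability one, the realized constraints are violated in only finitely many slots.

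\item {\bf Lower bound and exact trade-off.} With one job per slot and $T\gtrsim NM+L/\delta^2$, every algorithm whose expected violation is at most $\sqrt{LT}/4$ has worst-case regret $\Omega(\sqrt{NMT}+\sqrt{LT}/\delta)$. Hence SPOND is minimax optimal up to an absolute constant. For large $D$ and small $\delta$, the optimal trade-off between regret $\mathcal R$ and violation $v$ is, to first order, the line
\[
\delta\,\mathcal R+v=\sqrt{2T\log D}.
\]
A version of SPOND tuned with $T$ and $\delta$ attains it.
\end{itemize}

\subsection{Related work}

We group the closest results, and the ideas we borrow, under three headings.

\begin{itemize}
\item {\bf Multi-Armed Bandits.} The sequel \cite{LLSY21} treats linear rewards, with the same feedback on constraints as here. Given $\delta$, it pays $O(D^{3/4}\sqrt T/\delta+D^3/\delta^3)$ regret for the constraints and has zero violation after $\tilde O(D^4/\delta^2+D^3/\delta^4)$ rounds. Slivkins et al.\ \cite{SZSF} obtain $\tilde O(\sqrt T/\delta)$ regret and violation for known $\delta$, with logarithmic dependence on $D$, and give a zero-violation variant. Chzhen et al.\ \cite{CGLS} adapt to the size of the optimal multipliers. Guo and Liu \cite{GL24} obtain $\tilde O(\sqrt T/\delta^2)$ for unknown $\delta$. Regret and violation $\tilde O(\sqrt T)$ are now known without Slater's condition \cite{BCCF,GZL25,BY26}. The results in \cite{SZSF,CGLS,GL24,BCCF,GZL25,BY26} need only bandit feedback on the constraints, and we make no claim in that harder setting. They determine rates only up to factors logarithmic in $T$. Our reward index is the anytime version \cite{DP16} of MOSS \cite{AB09}.

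\item {\bf Online Convex Optimization.} Our analysis uses the drift-plus-penalty method \cite{Neely} and an exponential moment bound in the style of Hajek \cite{Hajek}. Exponential weights on constraints are a standard way to obtain logarithmic dependence on $D$; see Agrawal and Devanur \cite{AD15}. Exponential Lyapunov functions appear in \cite{SV24,YLL26}, and \cite{YLL26} obtains $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ violation without Slater's condition. Castiglioni et al.\ \cite{CCMRG} estimate the Slater constant by playing the feasibility game in an initial phase. Our shadow queues follow their idea, but play the game in simulation and repeat it on every time scale.

\item {\bf Lower Bounds.} Regret $\Omega(\sqrt T/\delta)$ is known for algorithms that must be feasible in every round with high probability \cite{SCMG,GSCMG,ZS26}. For hard packing constraints, a logarithm of the number of constraints is known to be necessary \cite{AWY14}. These results do not apply to \eqref{eq:cons}, where one sample path may compensate for another. Closest to ours is the work of Aggarwal \cite{Agg26}. For one constraint and no Slater condition, it shows that $O(\sqrt T)$ regret forces $\Omega(\sqrt{T\log T})$ violation, by a change of measure between two instances and the Cauchy--Schwarz inequality. That bound does not quantify the effect of $\delta$ or $D$. Our proof draws on the constrained risk inequality of Brown and Low \cite{BL96} and on truncated likelihood ratios from sparse detection \cite{IS03}.
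\end{itemize}

\section{System Model, SPOND, and Main Results}

Let $M\ge2$. The triples $\omega(t)=(\boldsymbol\Lambda(t),\mathbf w(t),\boldsymbol\rho(t))$ are i.i.d.\ over $t=1,2,\dots$, with arbitrary dependence inside a slot. As in the POND algorithm, the dispatcher sees $\boldsymbol\Lambda(t)$ and $\mathbf w(t)$ before it acts. It chooses
\[
\x(t)\in\mathcal X(t)=\Big\{\x\in\mathbb Z_+^{N\times M}:\ \sum_jx_{i,j}=\Lambda_i(t)\ \text{for all } i\Big\},
\]
and then sees $\boldsymbol\rho(t)$ and the rewards of the dispatched jobs. The $s$th type-$i$ job ever sent to server $j$ earns $R_{i,j,s}$. We write
\[
g_k(t,\x)=\sum_{i,j}w^{(k)}_{i,j}(t)x_{i,j}-\rho^{(k)}(t),\qquad
g_k(t)=g_k(t,\x(t)),\qquad S_k(T)=\sum_{t=1}^Tg_k(t).
\]
Bold letters denote the corresponding vectors and matrices, and $y^+=\max(y,0)$.

\textit{Virtual Queues:} Given tightness parameters $\epsilon_t\in\mathbb R$, let $Q_k(1)=0$ and
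\begin{equation}\label{eq:queue}
Q_k(t+1)=Q_k(t)+g_k(t)+\epsilon_t .
\end{equation}
These queues may be negative. Given a nonincreasing sequence $\beta_t\in(0,1/2]$, the price of constraint $k$ is
\begin{equation}\label{eq:price}
p_k(t)=\frac{e^{\beta_tQ_k(t)}}{D+\sum_le^{\beta_tQ_l(t)}} .
\end{equation}

\textit{Shadow Queues:} Split time into epochs $I_m=\{2^m,\dots,2^{m+1}-1\}$, $m\ge0$. At the start of epoch $m$, set $\tilde Q_k=0$ for all $k$ and $\tilde\beta=\sqrt{2L/2^m}$. In each slot $t\in I_m$, compute
\begin{equation}\label{eq:shadow}
\tilde p_k(t)=\frac{e^{\tilde\beta\tilde Q_k}}{\sum_le^{\tilde\beta\tilde Q_l}},\qquad
\tilde\x(t)\in\operatorname*{arg\,min}_{\x\in\mathcal X(t)}\ip{\tilde\p(t)}{\g(t,\x)},\qquad
\tilde Q_k\leftarrow\tilde Q_k+g_k(t,\tilde\x(t)).
\end{equation}
The allocation $\tilde\x(t)$ is never executed. At the end of the epoch, record $\hat\delta_m=-2^{-m}\max_k\tilde Q_k$. We set $\hat\delta_{-1}=0$.

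\subsection{SPOND}

Let $n_{i,j}(t)$ be the number of type-$i$ jobs sent to server $j$ before slot $t$, and let $\bar r_{i,j}(t)$ be their average reward. Put $n_i(t)=\sum_jn_{i,j}(t)$ and
\[
b_h(s)=\sqrt{\frac2s\Big(\log\frac hs\Big)^+},\qquad h,s>0 .
\]
In Algorithm \ref{alg}, $\beta_t$ and $\epsilon_t$ are deterministic, and $V_t>0$ may depend on the past. All ties are broken by a fixed rule.

\begin{algorithm}[ht]
\For{$t=1,2,\dots$}{
Set $\hat r_{i,j}(t)=\min\{1,\ \bar r_{i,j}(t)+b_{n_i(t)/M}(n_{i,j}(t))\}$, or $\hat r_{i,j}(t)=1$ if $n_{i,j}(t)=0$\;
Compute the prices \eqref{eq:price}, and observe $\boldsymbol\Lambda(t)$ and $\mathbf w(t)$\;
For each $i$, send all type-$i$ jobs to a server $j$ that maximizes
$V_t\hat r_{i,j}(t)-\sum_kp_k(t)w^{(k)}_{i,j}(t)$\;
Observe $\boldsymbol\rho(t)$ and the rewards, and apply the updates \eqref{eq:queue} and \eqref{eq:shadow}\;
}
\caption{SPOND Algorithm.}\label{alg}
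\end{algorithm}

Each slot takes $O(NMD)$ operations. The \emph{anytime tuning} is
\begin{equation}\label{eq:anytime}
\beta_t=\sqrt{\frac{L}{t+4L}},\qquad \epsilon_t=2\sqrt{\frac Lt},\qquad
V_t=\frac{\max\{\hat\delta_{m-1},\,2^{-m/2}\}}{8\bar\lambda}\quad(t\in I_m).
\end{equation}
It involves neither $T$ nor $\delta$. The prices sum to less than one, so $1/V_t$ acts as a cap on the Lagrange multipliers. The shadow queues keep this cap of order $\bar\lambda/\delta$.

\subsection{Main Results}

A \emph{stationary rule} $\pi$ maps $(\boldsymbol\Lambda(t),\mathbf w(t))$ measurably to a point $\x^\pi(t)$ in the convex hull of $\mathcal X(t)$. Let $f(\pi)=\E\ip{\rr}{\x^\pi(t)}$ and $\bar\g(\pi)=\E\,\g(t,\x^\pi(t))$. The rules form a weakly compact convex set of square-integrable functions, so the set of pairs $(f(\pi),\bar\g(\pi))$ is compact and convex. Our benchmark is
\begin{equation}\label{eq:opt}
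\mathrm{OPT}=\max\{f(\pi):\ \bar g_k(\pi)\le0\ \text{for all }k\}.
\end{equation}
When weights and arrivals are independent, a feasible point $\x$ of the fluid program in \cite{POND} gives the rule $x^\pi_{i,j}(t)=\Lambda_i(t)x_{i,j}/\lambda_i$, with the same reward and constraint values. So our benchmark is at least as large as theirs.

\textit{Regret:} $\mathcal R(T)=T\cdot\mathrm{OPT}-\sum_{t=1}^T\E\ip{\rr}{\x(t)}$.

\textit{Constraint violation:} As in \cite{POND}, $\mathcal V(T)=\sum_k(\E S_k(T))^+$. Our upper bounds control $\E\max_kS_k(T)$, and $\mathcal V(T)\le D\,(\E\max_kS_k(T))^+$.

\begin{theorem}[Informal Statement]
With one job per slot, SPOND with the anytime tuning satisfies
\[
\mathcal R(T)=O\Big(\sqrt{NMT}+\frac{\sqrt{LT}}{\delta}\Big)\ \text{ for all }T,
\qquad \mathcal V(T)=0\ \text{ for all }T\ge \frac{CL}{\delta^2}.
\]
For $T\ge C(NM+L/\delta^2)$, no algorithm with $\mathcal V(T)\le\sqrt{LT}/4$ has worst-case regret of smaller order, even if it knows $T$ and $\delta$.
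\end{theorem}

Theorems \ref{thm:anytime}--\ref{thm:lower} give the precise statements and the exact trade-off.

\section{Proof of the regret and constraint violation bounds}

\subsection{Preliminaries}

\begin{assumption}\label{a:reward}
The rewards $R_{i,j,s}\in[0,1]$ are independent of each other and of $(\omega(t))_{t\ge1}$. For each $(i,j)$, they are identically distributed with mean $r_{i,j}$.
\end{assumption}
\begin{assumption}\label{a:arrival}
$\Lambda_i(t)\le C_\lambda$ for all $i$, and $\sum_i\lambda_i\le\bar\lambda$.
\end{assumption}
\begin{assumption}\label{a:bound}
$|g_k(t,\x)|\le1$ for all $k$ and all $\x\in\mathcal X(t)$.
\end{assumption}
\begin{assumption}\label{a:slater}
There are $\delta\in(0,1]$ and a rule $\pi^\circ$ with $\bar g_k(\pi^\circ)\le-\delta$ for all $k$.
\end{assumption}

Assumption \ref{a:bound} is a choice of units. If $|g_k|\le G$ instead, replace $\delta$ by $\delta/G$ and multiply the violation bounds by $G$. The cost of learning the rewards will be
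\[
\mathcal E(T)=8\sum_i\sqrt{M\lambda_iT}+N(M+1)C_\lambda .
\]
With one job per slot and $T\ge NM$, we have $\mathcal E(T)\le10\sqrt{NMT}$.

\begin{theorem}\label{thm:anytime}
Under Assumptions \ref{a:reward}--\ref{a:slater}, SPOND with the tuning \eqref{eq:anytime} satisfies, for every $T\ge1$,
\begin{gather*}
\mathcal R(T)\le\frac{3300\,\bar\lambda\sqrt{LT}}{\delta}+\mathcal E(T),\qquad
\E\max_kS_k(T)\le\frac{120L}{\delta}-\sqrt{LT},\\
\Prob\Big(\max_kS_k(T)>0\Big)\le\exp\Big(15L-\frac{\delta\sqrt{LT}}8\Big).
\end{gather*}
In particular, $\mathcal V(T)=0$ for all $T\ge120^2L/\delta^2$. Almost surely, $\max_kS_k(T)>0$ for only finitely many $T$.
\end{theorem}

These constants are not optimized. When $T$ and $\delta$ are known, the leading constant can be made sharp.

\begin{theorem}\label{thm:tuned}
Let Assumptions \ref{a:reward}--\ref{a:slater} hold. Fix $v\ge0$ and $\gamma\in(0,1/2)$, put $\ell=\log(16D/\gamma^2)$, and let $T\ge8\ell/(\gamma\delta)^2$. Run SPOND with the constant parameters $\beta=\sqrt{2\ell/T}$, $\epsilon=\beta/2-v/T$ and $V=(1-2\gamma)\delta/\bar\lambda$. Then
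\[
\mathcal R(T)\le\frac{\bar\lambda}{(1-2\gamma)\delta}\Big(\big(\sqrt{2T\ell}-v\big)^++2\ell+\sqrt{T/\ell}\Big)+\mathcal E(T),
\qquad \E\max_kS_k(T)\le v .
\]
\end{theorem}

For the converse, fix $(N,M,D,\delta)$ and consider all instances that satisfy Assumptions \ref{a:reward}--\ref{a:slater} and have exactly one job per slot. Call an algorithm \emph{$v$-feasible} if $\E S_k(T)\le v$ for every $k$ on every such instance. It may randomize and may know $T$, $\delta$ and $v$. Let $\mathcal R^*(T,v)$ be the infimum of the worst-case regret over $v$-feasible algorithms. A uniform guarantee of either $\mathcal V(T)\le v$ or $\E\max_kS_k(T)\le v$ implies $v$-feasibility.

\begin{theorem}\label{thm:lower}
(i) If $\delta\le1/4$, $T\ge\max\{NM,64L\}$ and $0\le v\le\sqrt{LT}/4$, then
\[
\mathcal R^*(T,v)\ge\max\bigg\{\frac{\sqrt{NMT}}{32},\ \frac{\sqrt{LT}}{80\,(\delta+2\sqrt{L/T})}\bigg\}.
\]
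(ii) Suppose that $D\to\infty$, $\delta\to0$, $\delta^2T/\log D\to\infty$ and $NM\delta^2/\log D\to0$. Then, uniformly in $v\ge0$,
\[
\delta\,\mathcal R^*(T,v)=\big(\sqrt{2T\log D}-v\big)^++o\big(\sqrt{T\log D}\big).
\]
\end{theorem}

For $64L\le T\le L/\delta^2$, the second bound in (i) is linear in $T$. So the waiting time of order $L/\delta^2$ in Theorem \ref{thm:anytime} is needed before zero violation and sublinear regret can hold together.

Two remarks complete the comparison with \eqref{eq:pond}. First, the term $8\sum_i\sqrt{M\lambda_iT}$ is smaller than the term $25\sqrt{MT}\sum_i\lambda_i$ of \cite{POND} when all $\lambda_i\ge1/9$. For small rates, part (i) shows that the square root cannot be avoided in our model. Second, the instances in Section \ref{sec:lower} put all constraints on one server. If each server is restricted to $K$ constraints of its own, our lower bounds therefore hold with $D=K$ and our upper bounds with $D=MK$. These match in order when $\log M=O(\log K)$, and to first order when $\log M=o(\log K)$.

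\subsection{Outline of the Proofs of Theorems \ref{thm:anytime} and \ref{thm:tuned}}

We use the Lyapunov function
\[
\Phi(t)=F_{\beta_t}(\Q(t)),\qquad F_\beta(\Q)=\frac1\beta\log\Big(1+\frac1D\sum_ke^{\beta Q_k}\Big)\ge0 .
\]
By definition,
\begin{equation}\label{eq:basic}
\Phi(1)=\frac{\log2}{\beta_1},\qquad
\sum_kp_k(t)=1-e^{-\beta_t\Phi(t)},\qquad
\max_kQ_k(t)\le\Phi(t)+\frac{\log D}{\beta_t}.
\end{equation}
The proofs have three steps.
\begin{itemize}
\item The second-order term in the drift of $\Phi$ is about $\beta_t/2$, whatever $D$ is. Comparing SPOND with the optimal rule then bounds the regret.
\item Comparing SPOND with $\pi^\circ$ shows that $\Phi$ drifts down once it exceeds a multiple of $1/\beta_t$, provided $V_t\bar\lambda$ is sufficiently below $\delta$. Slots in which this fails are charged to an overshoot process $Z$.
\item Under the anytime tuning, the total overshoot over the infinite horizon is $O(L/\delta)$, with an exponential tail. No union bound over time is taken, which is why no $\log T$ appears.
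\end{itemize}

\subsection{Lyapunov Drift}

Let $\F_t$ be generated by all the $R_{i,j,s}$ and by $\omega(1),\dots,\omega(t-1)$. Then $\Q(t)$, $\p(t)$, $\tilde\p(t)$, $\hat\rr(t)$ and $V_t$ are $\F_t$-measurable, and $\omega(t)$ is independent of $\F_t$. We often use Hoeffding's lemma: if $Y$ takes values in an interval of length $2$, then $\E e^{\theta Y}\le e^{\theta\E Y+\theta^2/2}$.

\begin{lemma}\label{lem:drift}
Let $c_t=\big(\epsilon_t+\frac{\beta_t}{2(1-\beta_t)}\big)^++\big(\frac1{\beta_{t+1}}-\frac1{\beta_t}\big)\log2$. On every sample path,
\begin{equation}\label{eq:drift}
\Phi(t+1)-\Phi(t)\le\ip{\p(t)}{\g(t)}+c_t .
\end{equation}
Moreover, for every stationary rule $\pi$,
\begin{equation}\label{eq:compare}
\E[\ip{\p(t)}{\g(t)}\mid\F_t]\le\ip{\p(t)}{\bar\g(\pi)}+V_t\,\E[\ip{\hat\rr(t)}{\x(t)-\x^\pi(t)}\mid\F_t].
\end{equation}
\end{lemma}
The proof is in Appendix \ref{app:drift}.

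\subsection{Regret}

Let $\x^*(t)$ be the allocation of an optimal rule in \eqref{eq:opt}, and put $d_t=\E\ip{\hat\rr(t)}{\x^*(t)-\x(t)}$. Then
\begin{equation}\label{eq:decomp}
\mathcal R(T)=\sum_{t=1}^Td_t
+\underbrace{\sum_{t=1}^T\E\ip{\rr-\hat\rr(t)}{\x^*(t)}}_{\text{underestimation}}
+\underbrace{\sum_{t=1}^T\E\ip{\hat\rr(t)-\rr}{\x(t)}}_{\text{overestimation}} .
\end{equation}

\begin{lemma}\label{lem:moss}
The last two sums in \eqref{eq:decomp} add up to at most $\mathcal E(T)$.
\end{lemma}
The proof is in Appendix \ref{app:moss}. To bound $d_t$, apply \eqref{eq:compare} to the optimal rule, for which $\ip{\p(t)}{\bar\g(\pi)}\le0$. Dividing by $V_t$ and using \eqref{eq:drift} gives $d_t\le\E[(\Phi(t)-\Phi(t+1)+c_t)/V_t]$. Suppose $V_t$ does not change during an interval $I$ whose first slot is $n$. Since $\Phi\ge0$, telescoping gives
\begin{equation}\label{eq:block}
\sum_{t\in I}d_t\le\E\bigg[\frac{\Phi(n)+\sum_{t\in I}c_t}{V_n}\bigg].
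\end{equation}

\subsection{Constraint Violations}

For $\gamma\in(0,1/2]$, define
\begin{equation}\label{eq:XZ}
z_t=\big(V_t\bar\lambda+c_t-(1-\gamma)\delta\big)^+,\qquad Z(t)=\sum_{s<t}z_s,\qquad
X(t)=\Phi(t)-\frac{\log(2/\gamma)}{\beta_t}-Z(t).
\end{equation}
By \eqref{eq:queue} and \eqref{eq:basic},
\begin{equation}\label{eq:viol}
\max_kS_k(T)\le\frac{\log(2D/\gamma)}{\beta_{T+1}}-\sum_{t=1}^T\epsilon_t+Z(T+1)+X(T+1).
\end{equation}
We bound $X$ and $Z$ in turn.

\subsubsection{Drift condition}

\begin{lemma}\label{lem:exp}
For every $t\ge1$, $\E\,e^{\gamma\delta X(t)/2}\le8/\gamma$.
\end{lemma}
\begin{proof}
Let $\theta=\gamma\delta/2$ and $A_t=\ip{\p(t)}{\g(t)}+c_t-z_t$. Since $\beta_t$ is nonincreasing, \eqref{eq:drift} gives $X(t+1)\le X(t)+A_t$. Given $\F_t$, the variable $A_t$ lies in an interval of length $2$. Apply \eqref{eq:compare} to $\pi^\circ$, and use \eqref{eq:basic} and $0\le\hat r_{i,j}(t)\le1$:
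\[
\E[A_t\mid\F_t]\le-\delta\big(1-e^{-\beta_t\Phi(t)}\big)+V_t\bar\lambda+c_t-z_t\le-\gamma\delta+\delta e^{-\beta_t\Phi(t)} .
\]
If $X(t)\ge0$, then $e^{-\beta_t\Phi(t)}\le\gamma/2$. Hence $\E[A_t\mid\F_t]\le-\theta+\delta\,\mathbb I(X(t)<0)$. Hoeffding's lemma and $e^{\theta\delta}-1\le2\theta\delta$ give
\[
\E[e^{\theta X(t+1)}\mid\F_t]\le e^{-\theta^2/2}\,e^{\theta X(t)+\theta\delta\,\mathbb I(X(t)<0)}\le e^{-\theta^2/2}\big(e^{\theta X(t)}+2\theta\delta\big).
\]
We have $X(1)\le0$ and $4\delta/\theta+2\theta\delta\le(4\delta/\theta)e^{\theta^2/2}$. By induction, $\E e^{\theta X(t)}\le4\delta/\theta=8/\gamma$.
\end{proof}

\subsubsection{Establishing bounds on $Z(t)$}

The next lemma limits how far the shadow queues can overestimate or underestimate the slack. It is proved in Appendix \ref{app:shadow}.

\begin{lemma}\label{lem:shadow}
Let $\delta$ be the largest constant for which Assumption \ref{a:slater} holds.

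(i) The variable $W=\sum_{m\ge0}2^m(\hat\delta_m-2\delta)^+$ satisfies $\E e^{\delta W}\le e^6$.

(ii) If $2^m\ge32L/\delta^2$, then $\Prob(\hat\delta_m<\delta/2)\le\exp(-2^m\delta^2/32)$.
\end{lemma}

Take this $\delta$, the tuning \eqref{eq:anytime}, and $\gamma=1/2$. Since $L\ge1$ and $\beta_t\le1/2$,
\begin{equation}\label{eq:ct}
c_t\le2\sqrt{L/t}+\sqrt{L/t}+\frac{\log2}{2\sqrt{Lt}}\le4\sqrt{L/t}.
\end{equation}
For $t\in I_m$ we have $2^{-m/2}/8\le\sqrt{L/t}$, and therefore
\[
z_t\le\tfrac18(\hat\delta_{m-1}-2\delta)^++\big(5\sqrt{L/t}-\delta/4\big)^+ .
\]
The last term is nonincreasing in $t$, and its integral over $(0,\infty)$ is $100L/\delta$. Thus $Z(t)\le100L/\delta+W/4$. Put $U(t)=X(t)+W/4$. Lemmas \ref{lem:exp} and \ref{lem:shadow}(i), with the Cauchy--Schwarz and Jensen inequalities, give
\begin{equation}\label{eq:U}
Z(t)+X(t)\le\frac{100L}\delta+U(t),\qquad
\E e^{\delta U(t)/8}\le\big(\E e^{\delta X(t)/4}\;\E e^{\delta W/16}\big)^{1/2}\le4e^{3/16}\le5 .
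\end{equation}

\subsection{Proving Theorems \ref{thm:anytime} and \ref{thm:tuned}}

\begin{proof}[Proof of Theorem \ref{thm:anytime}]
The algorithm does not depend on $\delta$, and the claimed bounds get stronger as $\delta$ grows. So we may take $\delta$ to be the largest Slater constant.

\emph{Violation.} We have $L/\beta_{T+1}\le\sqrt{LT}+3L$ and $\sum_{t\le T}\epsilon_t\ge2\sqrt{LT}$. By \eqref{eq:viol} and \eqref{eq:U}, $\max_kS_k(T)\le103L/\delta-\sqrt{LT}+U(T+1)$. Hence
\[
\E\exp\Big(\frac\delta8\max_kS_k(T)\Big)\le\exp\Big(15L-\frac{\delta\sqrt{LT}}8\Big).
\]
Jensen's inequality gives the bound on the mean, and Markov's inequality gives the tail bound. The tail bound is summable in $T$, so the almost sure statement follows from the Borel--Cantelli lemma.

\emph{Regret.} Fix $n=2^m\le T$ and let $I=I_m\cap[1,T]$. If $n<64L/\delta^2$, then $d_t\le\bar\lambda$ gives $\sum_{t\in I}d_t\le8\bar\lambda\sqrt{Ln}/\delta$.

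Now let $n\ge64L/\delta^2$, and write $\|Y\|_2=(\E Y^2)^{1/2}$. Lemma \ref{lem:shadow}(ii), applied to epoch $m-1$, gives
\[
\E\big[\max\{\hat\delta_{m-1},n^{-1/2}\}^{-2}\big]\le\frac4{\delta^2}+ne^{-n\delta^2/64}\le\frac{4+64/e}{\delta^2}\le\frac{36}{\delta^2}.
\]
So $\|1/V_n\|_2\le48\bar\lambda/\delta$. Since $(y^+)^2\le e^y$, \eqref{eq:U} gives $\|U(n)^+\|_2\le18/\delta$. Also $(\log4)/\beta_n\le\sqrt{Ln}+2L$. By \eqref{eq:XZ} and \eqref{eq:U},
\[
\|\Phi(n)\|_2\le\sqrt{Ln}+\frac{120L}\delta\le16\sqrt{Ln}.
\]
By \eqref{eq:ct}, $\sum_{t\in I}c_t\le4\sqrt{Ln}$. The Cauchy--Schwarz inequality in \eqref{eq:block} now gives $\sum_{t\in I}d_t\le960\bar\lambda\sqrt{Ln}/\delta$.

Finally, $\sum_{m:\,2^m\le T}2^{m/2}\le\sqrt T/(1-2^{-1/2})$ and $960/(1-2^{-1/2})<3300$. The regret bound follows from \eqref{eq:decomp} and Lemma \ref{lem:moss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tuned}]
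The condition on $T$ says that $\beta\le\gamma\delta/2$. Since $\frac{\beta}{2(1-\beta)}\le\frac\beta2+\beta^2$,
\[
c_t\le(\beta-v/T)^++\beta^2\le\gamma\delta .
\]
Hence $Z\equiv0$. Lemma \ref{lem:exp} and Jensen's inequality give $\E X(T+1)\le\beta^{-1}\log(8/\gamma)$. By \eqref{eq:viol},
\[
\E\max_kS_k(T)\le\ell/\beta-\epsilon T=v .
\]
Applying \eqref{eq:block} to $I=\{1,\dots,T\}$ gives
\[
\sum_{t=1}^Td_t\le\frac1V\Big(\frac{\log2}\beta+(\beta T-v)^++\beta^2T\Big).
\]
Substitute $\beta$ and $V$, and use \eqref{eq:decomp} and Lemma \ref{lem:moss}.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

The term $\sqrt{NMT}/32$ in Theorem \ref{thm:lower} is the classical bandit bound, which we verify in Appendix \ref{app:bandit}. This section treats the cost of the constraints.

A testing argument alone is not enough here. The constraints hold only in expectation, so an algorithm could meet them by acting very cautiously on a rare event. We exclude this by bounding powers of a likelihood ratio by likelihood ratios of other instances, on which such caution would cause large regret.

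\subsection{Hard Instances}

Fix $u\in(0,1/8]$ and $\delta\le1/4$. Put $a=\delta+2u\le1/2$, $\sigma=1-a$ and $s=Tu$. One type-$1$ job arrives in each slot. It earns reward $1$ at server $1$ and reward $0$ elsewhere. For $\uu\in[0,2u]^D$, let $\xi_k(t)\in\{-1,1\}$ be independent with mean $\tanh u_k$. Set $w^{(k)}_{1,1}=a$, all other weights to zero, and $\rho^{(k)}(t)=a-\sigma\xi_k(t)$. Then
\[
g_k(t)=\sigma\xi_k(t)-a\,(1-x_{1,1}(t))\in[-1,1].
\]
Always using server $2$ gives $\bar g_k\le2u-a=-\delta$, so all our assumptions hold.

Let $\mu(\uu)=\tanh\|\uu\|_\infty$. A rule is feasible exactly when it diverts a fraction at least $\sigma\mu(\uu)/a$ of the jobs from server $1$. So $\mathrm{OPT}=1-\sigma\mu(\uu)/a$. Define
\[
H=\frac a\sigma\sum_{t=1}^T(1-x_{1,1}(t))\ge0 .
\]
On instance $\uu$, we have $\max_k\E_\uu S_k(T)=\sigma(T\mu(\uu)-\E_\uu H)$ and $\mathcal R(T)=\frac\sigma a(\E_\uu H-T\mu(\uu))$.

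Take any $v$-feasible algorithm with worst-case regret $R$, and put $\alpha=aR/\sigma$. The variable $H$ is a function of the signs and of the algorithm's random seed. The likelihood ratio of instance $\uu$ to instance $\mathbf 0$ is $\prod_k\Gamma_k(u_k)$, where $\Gamma_k(y)=e^{y\sum_{t\le T}\xi_k(t)}/(\cosh y)^T$. Therefore, for all $\uu\in[0,2u]^D$,
\begin{equation}\label{eq:sandwich}
T\tanh\|\uu\|_\infty-\frac v\sigma\ \le\ \E_{\mathbf 0}\Big[H\prod_k\Gamma_k(u_k)\Big]\ \le\ T\|\uu\|_\infty+\alpha .
\end{equation}
In particular, with $\bar\Gamma=\frac1D\sum_k\Gamma_k(u)$,
\begin{equation}\label{eq:two}
0\le\E_{\mathbf 0}H\le\alpha,\qquad \E_{\mathbf 0}[H\bar\Gamma]\ge T\tanh u-v/\sigma .
\end{equation}
The function $\varphi(y)=y^2/2-\log\cosh y$ is convex and vanishes at $0$. So $\varphi((1+\kappa)u)\ge(1+\kappa)\varphi(u)$ for $\kappa\in(0,1]$. This rearranges to
\begin{equation}\label{eq:power}
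\Gamma_k(u)^{1+\kappa}\le e^{\kappa(1+\kappa)Tu^2/2}\,\Gamma_k((1+\kappa)u).
\end{equation}

\subsection{Proving Theorem \ref{thm:lower}}

\begin{proof}[Proof of (i)]
Take $u=\sqrt{L/T}\le1/8$, so that $s=\sqrt{LT}$ and $e^{Tu^2}=4D$. By \eqref{eq:power} with $\kappa=1$,
\[
\bar\Gamma^2\le\frac1{D^2}\sum_{k\ne l}\Gamma_k(u)\Gamma_l(u)+\frac4D\sum_k\Gamma_k(2u).
\]
Applying \eqref{eq:sandwich} to each term gives $\E_{\mathbf 0}[H\bar\Gamma^2]\le(s+\alpha)+4(2s+\alpha)$. We also have $\tanh u\ge0.99u$ and $v/\sigma\le s/2$. By \eqref{eq:two} and the Cauchy--Schwarz inequality,
\[
(0.49s)^2\le\big(\E_{\mathbf 0}[H\bar\Gamma]\big)^2\le\E_{\mathbf 0}[H]\;\E_{\mathbf 0}[H\bar\Gamma^2]\le\alpha(9s+5\alpha).
\]
This forces $\alpha\ge s/40$. Hence $R=\sigma\alpha/a\ge s/(80a)$, as claimed.
\end{proof}

\begin{proof}[Proof of (ii)]
Write $\tau=\sqrt{2T\log D}$.

\emph{Upper bound.} Fix $\gamma$ and use Theorem \ref{thm:tuned} with $\bar\lambda=C_\lambda=1$. In the stated limit, its condition on $T$ eventually holds, as does $T\ge NM$. We have $\sqrt{2T\ell}=(1+o(1))\tau$. The terms $2\ell$, $\sqrt{T/\ell}$ and $\delta\mathcal E(T)\le10\delta\sqrt{NMT}$ are all $o(\tau)$. Thus $\delta\mathcal R^*(T,v)\le(\tau-v)^+/(1-2\gamma)+o(\tau)$. Now let $\gamma\to0$.

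\emph{Lower bound.} Fix an integer $q\ge3$. Choose $u$ with $Tu^2/2=(1-2/q)\log D$, and let $B=D/q^2$. Eventually $u\le1/8$ and $B\ge1$. Put $\Gamma'_k=\min\{\Gamma_k(u),B\}$ and $\bar\Gamma'=\frac1D\sum_k\Gamma'_k$.

We first bound the part removed by truncation. Use \eqref{eq:power} with $\kappa=1/q$, together with $(1+\kappa)(1-2\kappa)\le1-\kappa$ and $q^{2/q}\le3$:
\[
\Gamma_k(u)-\Gamma'_k\le B^{-1/q}\,\Gamma_k(u)^{1+1/q}\le3D^{-1/q^2}\,\Gamma_k((1+1/q)u).
\]
By \eqref{eq:sandwich}, $\E_{\mathbf 0}[H(\bar\Gamma-\bar\Gamma')]\le3D^{-1/q^2}(2s+\alpha)$.

Next, draw $q$ indices independently and uniformly from $\{1,\dots,D\}$, and let $A$ be the set of distinct values drawn. Write $\E_A$ for the average over these draws. Bounding each repeated factor by $B$ gives
\[
(\bar\Gamma')^q\le\E_A\Big[B^{\,q-|A|}\prod_{k\in A}\Gamma_k(u)\Big].
\]
Given the earlier draws, the $i$th draw is a repeat with probability at most $(i-1)/D$. Hence
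\[
\E_AB^{\,q-|A|}\le\prod_{i=1}^q\Big(1+\frac{(i-1)B}D\Big)\le e^{1/2}\le2 .
\]
By \eqref{eq:sandwich}, $\E_{\mathbf 0}[H(\bar\Gamma')^q]\le2(s+\alpha)$. Young's inequality gives $\bar\Gamma'\le1+(\bar\Gamma')^q/q$. Combining these bounds with \eqref{eq:two},
\begin{equation}\label{eq:sharp}
T\tanh u-\frac v\sigma\le\alpha+\frac2q(s+\alpha)+3D^{-1/q^2}(2s+\alpha).
\end{equation}

In the stated limit, $u/\delta\to0$ and $\sigma\to1$. So $\delta R=(1+o(1))\alpha$ and $T\tanh u=(1+o(1))s$, where $(1-2/q)\tau\le s\le\tau$. If $v\le\tau$ and $\alpha\le\tau$, then \eqref{eq:sharp} gives
\[
\alpha\ge(\tau-v)^+-(6/q+o(1))\tau .
\]
The same inequality is trivial if $\alpha>\tau$, and it follows from $\alpha\ge0$ if $v>\tau$. Letting $q\to\infty$ completes the proof.
\end{proof}

\section{Conclusion}

Meeting $D$ stochastic constraints with Slater constant $\delta$ costs $\Theta(\sqrt{T\log(4D)}/\delta)$ regret in the worst case, even when the constraints need to hold only in expectation. SPOND attains this rate without knowing $T$ or $\delta$. When they are known, it attains the optimal leading constant for large $D$ and small $\delta$. We have not determined the best constant for anytime algorithms, whether $\log M$ is needed when every constraint involves a single server, or the exact rate under bandit feedback on the constraints.

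\appendix

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}

Drop the index $t$ and let $\kappa=\frac{\beta}{2(1-\beta)}$. For $|y|\le\beta$,
\[
y-\log(1+y)=\sum_{n\ge2}\frac{(-y)^n}n\le\beta\kappa .
\]
Hence $e^{\beta(g_k-\kappa)}\le1+\beta g_k$, and
\[
F_\beta(\Q+\g-\kappa\mathbf 1)-F_\beta(\Q)=\frac1\beta\log\Big(1+\sum_kp_k\big(e^{\beta(g_k-\kappa)}-1\big)\Big)\le\ip{\p}{\g}.
\]
Adding $\epsilon+\kappa$ to every coordinate raises $F_\beta$ by at most $(\epsilon+\kappa)^+$.

It remains to change $\beta_t$ to $\beta_{t+1}$. For any $\Q$, we have $F_\beta(\Q)-\beta^{-1}\log2=\beta^{-1}\log\E e^{\beta Y}$, where $Y$ equals $0$ with probability $1/2$ and each $Q_k$ with probability $1/(2D)$. By Jensen's inequality, this is nondecreasing in $\beta$. So the change costs at most $(1/\beta_{t+1}-1/\beta_t)\log2$, which proves \eqref{eq:drift}.

The allocation $\x(t)$ maximizes the affine function $V_t\ip{\hat\rr(t)}{\x}-\ip{\p(t)}{\g(t,\x)}$ over the convex hull of $\mathcal X(t)$. Compare it with $\x^\pi(t)$ and condition on $\F_t$. Since $\omega(t)$ is independent of $\F_t$, this gives \eqref{eq:compare}. \qed

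\section{Proof of Lemma \ref{lem:moss}}\label{app:moss}

Fix a type $i$. We condition on $\omega(1),\dots,\omega(T)$ throughout, which does not change the law of the rewards. Then $n_i(t)$ and $\x^*(t)$ are deterministic. Let $n=n_i(T+1)$; we may assume $n\ge1$. Let $\bar R_{j,s}$ be the average of $R_{i,j,1},\dots,R_{i,j,s}$.

We use two facts. First, for $y>0$, the process $\exp(\pm4ys(\bar R_{j,s}-r_{i,j})-2y^2s)$ is a supermartingale in $s$, by Hoeffding's lemma. Ville's maximal inequality gives, for either sign and any real $a>0$,
\begin{equation}\label{eq:max}
\Prob\big(\exists s\ge a:\ \pm(\bar R_{j,s}-r_{i,j})>y\big)\le e^{-2ay^2}.
\end{equation}
Second, let $\psi:[0,\infty)\to[0,1]$ be nonincreasing, let $y_t\in[0,C_\lambda]$, and put $Y_t=\sum_{s<t}y_s$. Summing $y_t\psi(Y_t)\le y_t\psi(Y_{t+1})+C_\lambda(\psi(Y_t)-\psi(Y_{t+1}))$ gives
\begin{equation}\label{eq:sum}
\sum_{t=1}^Ty_t\psi(Y_t)\le C_\lambda+\int_0^{Y_{T+1}}\psi(s)\,ds .
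\end{equation}

\subsection{Underestimation}

We use the peeling argument of \cite{AB09}. For $h>0$, let $\zeta_j(h)=\sup_{s\ge1}(r_{i,j}-\bar R_{j,s}-b_h(s))^+$ and $a_m=h2^{-m-1}$. The function $b_h$ is nonincreasing and $b_h(2a_0)=0$. So every $s\ge1$ has an $m\ge0$ with $s\ge a_m$ and $b_h(s)\ge b_h(2a_m)$. Since $2a_mb_h(2a_m)^2=m\log4$, \eqref{eq:max} gives $\Prob(\zeta_j(h)>y)\le\sum_{m\ge0}4^{-m}e^{-2a_my^2}$. Integrating over $y$,
\[
\E\zeta_j(h)\le\frac12\sqrt{\frac\pi h}\sum_{m\ge0}2^{-3m/2}\le\frac3{2\sqrt h}.
\]
We have $r_{i,j}-\hat r_{i,j}(t)\le\min\{1,\zeta_j(n_i(t)/M)\}$ if $n_i(t)\ge1$, and the left side is nonpositive otherwise. Since $\sum_jx^*_{i,j}(t)=\Lambda_i(t)$, \eqref{eq:sum} gives
\[
\sum_{t=1}^T\sum_j\E[r_{i,j}-\hat r_{i,j}(t)]\,x^*_{i,j}(t)
\le\sum_{t=1}^T\Lambda_i(t)\min\bigg\{1,\frac32\sqrt{\frac M{n_i(t)}}\bigg\}\le C_\lambda+3\sqrt{Mn}.
\]

\subsection{Overestimation}

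Let $h=n/M$, and put $\phi_j(s)=\sup_{s'\ge s}(\bar R_{j,s'}-r_{i,j})^+$ for real $s>0$. Define $\psi_j=\min\{1,\phi_j+b_h\}$ and $\psi_j(0)=1$. Since $b_h$ is nondecreasing in $h$, we have $\hat r_{i,j}(t)-r_{i,j}\le\psi_j(n_{i,j}(t))$ for $t\le T$. Also $\int_0^\infty b_h(s)\,ds=2\sqrt{\pi h}$. By \eqref{eq:sum}, for any $\chi>0$,
\[
\sum_{t=1}^T(\hat r_{i,j}(t)-r_{i,j})x_{i,j}(t)\le C_\lambda+2\sqrt{\pi h}+\chi\,n_{i,j}(T+1)+\int_0^\infty(\phi_j(s)-\chi)^+ds .
\]
By \eqref{eq:max}, the last integral has mean at most $\int_\chi^\infty\int_0^\infty e^{-2sy^2}\,ds\,dy=1/(2\chi)$. Sum over $j$ and take $\chi=\sqrt{M/(2n)}$. The expected total is at most
\[
MC_\lambda+(2\sqrt\pi+\sqrt2)\sqrt{Mn}\le MC_\lambda+5\sqrt{Mn}.
\]

Thus type $i$ contributes at most $(M+1)C_\lambda+8\sqrt{Mn}$ to the two sums. Remove the conditioning, use $\E\sqrt n\le\sqrt{\lambda_iT}$, and sum over $i$. \qed

\section{Proof of Lemma \ref{lem:shadow}}\label{app:shadow}

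Write $n=2^m$, and let $\tilde\Q$ be the vector of shadow queues at the end of epoch $m$.

\emph{(i)} Since $\delta$ is the largest Slater constant, $\min_\pi\max_k\bar g_k(\pi)=-\delta$. By the minimax theorem, some probability vector $\p^\star$ satisfies $\min_\pi\ip{\p^\star}{\bar\g(\pi)}=-\delta$. Define
\[
Y_t=-\min_{\x\in\mathcal X(t)}\ip{\p^\star}{\g(t,\x)}\in[-1,1].
\]
The minimizer does not depend on $\boldsymbol\rho(t)$, so it is itself a stationary rule. Hence the $Y_t$ are i.i.d.\ with mean $\delta$. Moreover, $n\hat\delta_m\le-\ip{\p^\star}{\tilde\Q}\le\sum_{t\in I_m}Y_t$. Therefore $W\le\sum_mW_m^+$, where the variables $W_m=\sum_{t\in I_m}(Y_t-2\delta)$ are independent.

Put $y_m=\delta2^{m/2}$. By Hoeffding's inequality,
\[
\E e^{\delta W_m^+}-1=\int_0^\infty\delta e^{\delta y}\,\Prob(W_m>y)\,dy
\le\int_0^\infty\delta e^{\delta y-(y+\delta n)^2/(2n)}dy=\sqrt{\frac\pi2}\,y_me^{-y_m^2/2}.
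\]
Since $y_m=(y_m-y_{m-1})/(1-2^{-1/2})$,
\[
\log\E e^{\delta W}\le\frac{\sqrt{\pi/2}}{1-2^{-1/2}}\int_0^\infty e^{-y^2/2}dy=\frac{\pi/2}{1-2^{-1/2}}<6 .
\]

\emph{(ii)} Let $\tilde A_t=\ip{\tilde\p(t)}{\g(t,\tilde\x(t))}\in[-1,1]$. During the epoch, the quantity $\tilde\beta^{-1}\log\sum_ke^{\tilde\beta\tilde Q_k}$ starts at $\tilde\beta^{-1}\log D$. By Hoeffding's lemma, it grows by at most $\tilde A_t+\tilde\beta/2$ in slot $t$. So, for $n\ge32L/\delta^2$,
\[
-n\hat\delta_m=\max_k\tilde Q_k\le\sum_{t\in I_m}\tilde A_t+\sqrt{2Ln}\le\sum_{t\in I_m}\tilde A_t+\frac{n\delta}4 .
\]
Comparing $\tilde\x(t)$ with the rule $\pi^\circ$ gives $\E[\tilde A_t\mid\F_t]\le-\delta$. Thus $\hat\delta_m<\delta/2$ implies $\sum_{t\in I_m}(\tilde A_t-\E[\tilde A_t\mid\F_t])>n\delta/4$. By the Azuma--Hoeffding inequality, this has probability at most $e^{-n\delta^2/32}$. \qed

\section{Proof of the bandit term in Theorem \ref{thm:lower}}\label{app:bandit}

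We apply the argument of \cite{ACFS} to each job type. Make the constraints vacuous by setting $w\equiv0$ and $\rho\equiv1$, and give the job in each slot a uniformly random type. Let $\Delta=\frac18\sqrt{NM/T}\le\frac18$. Draw $J_1,\dots,J_N$ independently and uniformly from the servers, and let the rewards be Bernoulli with mean $r_{i,j}=\frac12+\Delta\,\mathbb I(j=J_i)$. We bound the average regret, so it suffices to consider deterministic algorithms.

Let $\nu_{i,j}$ be the fraction of the $T$ slots in which the algorithm, given its history, would send a type-$i$ job to server $j$. Then $\sum_j\nu_{i,j}=1$. The expected number of type-$i$ jobs sent to server $j$ is $\frac TN\E\nu_{i,j}$, so the regret is $\frac{\Delta T}N\sum_i(1-\E\nu_{i,J_i})$.

Fix $i$ and all $J_{i'}$ with $i'\ne i$. Let $\Prob^j$ be the law of the history when $J_i=j$, and let $\Prob^0$ be its law when all type-$i$ means equal $\frac12$. The chain rule gives $\mathrm{KL}(\Prob^0,\Prob^j)\le4\Delta^2\frac TN\E^0\nu_{i,j}$. By Pinsker's and Jensen's inequalities,
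\[
\frac1M\sum_j\E^j\nu_{i,j}\le\frac1M+\Delta\sqrt{\frac{2T}{NM}}\le\frac34 .
\]
The average regret is therefore at least $\Delta T/4=\sqrt{NMT}/32$. \qed

\end{document}
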